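# Low and High Entropy Objectives in Markov Decision Processes Are Undecidable for Exact Thresholds in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Akshay, Goyal, Neeraje and Srivastava asked whether one can decide if a Markov decision process (MDP) has a strategy that keeps the entropy of all its state distributions below a given threshold. They also raised the dual question of keeping the entropy above a threshold. We show that both problems are undecidable, and in fact $\Pi^0_1$-complete, for unrestricted strategies and exact rational thresholds in bits. Each is already undecidable for one fixed MDP with rational probabilities and one fixed integer threshold, with the initial distribution as the only input.

The proof obtains linear tests from the slope of the entropy and branching from its curvature. It removes the resulting errors by restarting the simulation at the near-returns of an irrational rotation.

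We also study the unit in which the threshold is given. For rational thresholds in nats, undecidability holds if the fixed MDP may have one irrational coin, while both problems are decidable for rational Markov chains. The case of fully rational MDPs with rational thresholds in nats remains open.

## 1 Introduction

An MDP under a strategy produces a sequence of probability distributions over its states. When these distributions describe a population, such as molecules, jobs or robots, one often wants them to stay concentrated or to stay spread out. Shannon entropy measures this with a single number.

Akshay, Goyal, Neeraje and Srivastava [1] introduced the problem of keeping the entropy at most a threshold at all times after a warm-up period. They proved that it is NP-hard under randomized reductions, even approximately. They also gave a sound synthesis method based on affine invariants and convex duality. They left its decidability open, expecting it to be as hard as the Positivity problem for linear recurrences. They also proposed the high entropy problem, which models diversity or fairness.

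There are reasons to hope for decidability. A strategy may randomize freely, so the set of achievable sequences of distributions is convex and offers no obvious discrete choice. The specification is one symmetric inequality, so a reduction has no freedom to design the safe set. For high entropy the safe set is also convex: it is a Kullback–Leibler ball around the uniform distribution. We show that this hope fails. Our contributions are as follows.

- We prove that the low entropy problem, with unrestricted strategies and an exact rational threshold in bits, is $\Pi^0_1$-complete (Theorem 3). Hardness holds for a fixed rational MDP, a fixed integer threshold and no warm-up.

- We prove the same for the high entropy problem, despite its convexity. One construction, with a sign as parameter, gives both results.

- It follows that no sound, recursively enumerable family of certificates covers all positive instances of either problem (Corollary 10). Richer templates therefore cannot make the approach of [1] complete at the exact threshold.

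- We examine rational thresholds in nats (Section 6). Both problems remain undecidable for a fixed MDP with one irrational, computable coin. For rational Markov chains they are Positivity-hard in bits, but decidable in nats.

The unit deserves a comment. The problem statement in [1] does not name the base of the logarithm, and the computations there use nats. The later work [10] uses bits. Our threshold is $\log N$ for an integer $N$, so Theorem 3 can be read without a unit: it concerns the constraints $e^{H}\le N$ and $e^{H}\ge N$ on the perplexity, which [1] reports in its experiments. We do not settle the variant in which the probabilities and the threshold in nats must all be rational.

**Related Work.** For safe sets given by affine inequalities, safety from a given initial distribution is Positivity-hard [3, 2]. Asking whether some safe initial distribution exists is decidable [4]. Template-based methods for affine safety and for $\omega$-regular specifications appear in [2, 5]. Undecidability results such as that of [9] rest on probabilistic automata, where each step applies one of finitely many matrices. They do not carry over directly when convex combinations of steps are allowed.

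Krishna, Latha, Reji and Trivedi [10] study games with a discounted sum of entropies. They place gap problems in PSPACE and derandomize the hardness result of [1]. Chen and Han [7] obtain conditional decidability results for the entropy of paths, a different quantity. We know of no published undecidability result for either problem studied here.

Several of our ingredients are classical. Simulating machines by piecewise affine maps goes back to [8, 15]. Replacing products of variables by new variables is the lifting of Shor [14]. Embedding a linear system in a Markov chain as a small perturbation follows [16, 3]. Using Baker's theorem to control a rotation is standard in work on Positivity [13]. What we add is the restart mechanism of Section 4.2 and the entropy gadgets of Section 5.

Section 2 fixes notation and Section 3 states the problems and the main theorem. Section 4 reduces halting to a system of linear and quadratic constraints that tolerates errors. Section 5 realizes this system in an MDP. Section 6 treats the unit of entropy, and Section 7 concludes.

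## 2 Preliminaries

An MDP $M$ has a finite set of states, a finite nonempty set of actions at each state, and a distribution over successors for each state and action. It is *rational* if all its transition probabilities are rational. A strategy $\pi$ maps each finite history to a distribution over the available actions. Given an initial distribution $\mu_0$, we write $M^\pi(\mu_0,t)$ for the distribution of the state at time $t$.

The distribution at time $t+1$ depends only on the distribution at time $t$ and on the conditional law of the action given the current state. So every achievable sequence of distributions is achieved by a strategy that looks only at the time and the current state.

We compute in nats, with $H(\mu)=-\sum_s\mu(s)\ln\mu(s)$. A threshold of $\gamma$ bits is the number $\gamma\ln2$. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets.

We use three standard facts.

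1. There is a deterministic counter machine $\mathcal C$ such that the set of inputs $c\in\mathbb N$ on which it does not halt is $\Pi_1^0$-complete [12]. The input is placed in the first counter and the other counters start at zero. Each instruction is an increment, a zero test with decrement, or the halt instruction.
2. If $\zeta$ is algebraic, has modulus $1$ and is not a root of unity, then there is an integer $C_0$ with $|\zeta^n-1|\ge n^{-C_0}$ for all $n\ge2$. This follows from Baker's theorem on linear forms in logarithms [6, Chapter 3].
3. The natural logarithm of a positive rational number other than $1$ is transcendental. This is the Hermite–Lindemann theorem [6, Chapter 1].

## 3 Entropy Objectives

**Problem 1 (Low-Entropy-Decision [1]).** INPUT: A rational MDP $M$, a rational distribution $\mu_0$, a warm-up parameter $K\in\mathbb N$, and a rational threshold of $\gamma>0$ bits. OUTPUT: YES if some strategy $\pi$ has $H(M^\pi(\mu_0,t))\le\gamma\ln2$ for all $t\ge K$, and NO otherwise.

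**Problem 2 (High-Entropy-Decision).** The same, with $\ge$ in place of $\le$.

We treat both through a sign $\sigma$, which is $-1$ for low entropy and $+1$ for high entropy. The requirement is then $\sigma(H-\gamma\ln 2)\ge0$.

**Theorem 3 (Entropy objectives are undecidable).** *Problems 1 and 2 are $\Pi^0_1$-complete. For each sign $\sigma$ there are a rational MDP $M_\sigma$ and an integer $\gamma_\sigma$ such that the problem remains $\Pi^0_1$-hard with $M=M_\sigma$, $\gamma=\gamma_\sigma$ and $K=0$ fixed.*

Membership in $\Pi^0_1$ is easy. For $T\ge K$, let
$$V_T=\max_\pi\min_{K\le t\le T}\sigma\bigl(H(M^\pi(\mu_0,t))-\gamma\ln2\bigr).$$
This is the maximum of a computable continuous function over a product of simplices, so $V_T<0$ is semidecidable. By compactness, the answer is NO exactly when $V_T<0$ for some $T$.

The hardness proof starts from two small computations. Moving mass $\xi$ from a state of mass $2m$ to a state of mass $m$ changes the entropy by $\xi\ln2+O(\xi^2)$. This lets us test the sign of $\xi$. Moving it between two states of mass $m$ changes the entropy by $-\xi^2/m+O(\xi^4)$. This lets us store a small number almost invisibly, or square a larger one.

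Two difficulties remain. First, stored numbers are not exactly invisible, so every test has an error. The errors shrink with time, but a strategy can amplify an early error until it derails the simulation. We answer this with forced restarts. Second, the linear terms above are rational multiples of $\ln2$ and the quadratic terms are rational, so they cannot cancel each other. We answer this with states whose mass tends to zero, which contribute rational terms of the opposite sign.

## 4 Parabolic systems

### 4.1 Exact simulation

A *parabolic system of sign $\sigma$* has a vector $y$ of real variables, three of which are named $k_0,k_1,k_2$. It has finitely many conditions of the following kinds, where $f,u,w,\iota,\tau$ are homogeneous linear forms with rational coefficients.

- *Local linear constraints* $f(y)\ge0$.
- *Local parabolic constraints* $\sigma(w(y)-u(y)^2)\ge0$. For each of these, the local linear constraints must include $|u(y)|\le k_0/4$.
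- *Initial equations* $\iota(y)=0$.
- *Transition equations* $\tau(y^-,y)=0$, relating a vector $y$ to its predecessor $y^-$.

For $\kappa\in(0,1]$, call $y$ *$\kappa$-admissible* if it satisfies the local constraints and $(k_0,k_1,k_2)=(1,\kappa,\kappa^2)$. A *$\kappa$-run* is an infinite sequence $y_0,y_1,\dots$ of $\kappa$-admissible vectors in which $y_0$ satisfies the initial equations and consecutive vectors satisfy the transition equations.

**Lemma 4.** *For each $\sigma$ there are a parabolic system of sign $\sigma$ and an integer $R\ge1$ with the following property. Let $c\in\mathbb N$ and $\kappa=2^{-c}$. If $\mathcal C$ halts on $c$, there is no $\kappa$-run. Otherwise there is a $\kappa$-run with $\|y_n\|_\infty\le R$ for all $n$.*

*Proof.* Encode a configuration of $\mathcal C$ by a vector $(z_0,\dots,z_d)$. It consists of the constant $z_0=1$, an indicator $q_i\in\{0,1\}$ for each instruction, and the number $v=2^{-h}$ for each counter with value $h$.

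Write $s_+=(s+|s|)/2$. The zero flag of a counter is $o=(2v-1)_+$. Each branch of the program has an indicator $e$, equal to $q_i$, $(q_i+o-1)_+$ or $(q_i-o)_+$. The new instruction indicators are sums of branch indicators. The new code of a counter is
$$\sum_{\text{branches}}\bigl(\lambda v-2(1-e)\bigr)_+ ,$$
where $\lambda\in\{\tfrac12,1,2\}$ is the factor that the branch applies to it.

So one step is computed by a fixed list of gates
$$z_i=|\ell_i(z_0,\dots,z_{i-1})|\qquad(d<i\le D),$$
followed by a linear map $A$ from $z=(z_0,\dots,z_D)$ to the next configuration. All coefficients are rational. On configurations of $\mathcal C$, all $z_i$ and $\ell_i(z)$ are bounded by a fixed integer $R_0$. The initial configuration is a linear function of $(k_0,k_1)$.

Both systems contain the variables $z$, initial equations fixing the initial configuration, and the transition equation $(z_0,\dots,z_d)=Az^-$. Both contain the local constraints $q_{\rm halt}=0$ and $z_i\ge\pm\ell_i(z)$. It remains to force $z_i\le|\ell_i(z)|$.

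*The case $\sigma=-1$.* For each gate add a variable $b_i$ and the constraints
$$|b_i|\le k_0,\qquad b_i^2\ge k_0,\qquad z_i\le\pm\ell_i(z)+R_0(k_0\mp b_i).$$
The first two give $b_i=\pm1$, and the third then gives $z_i\le|\ell_i(z)|$. The true computation satisfies them when $b_i$ is the sign of $\ell_i(z)$, with either choice at zero.

*The case $\sigma=+1$.* Add a symmetric matrix of variables $W$, intended to equal $zz^\top$. For $i,j\le d$, the initial equations set $W_{ij}$ to the product of the initial values of $z_i$ and $z_j$. This product is linear in $(k_0,k_1,k_2)$. The transition equations set the same block of $W$ to $AW^-A^\top$. The local constraints are
$$(z_i\pm z_j)^2\le W_{ii}+W_{jj}\pm2W_{ij}\quad(0\le i,j\le D),\qquad W_{ii}=\ell_i^\top W\ell_i\quad(d<i\le D).$$
The true computation satisfies these with $W=zz^\top$.

Conversely, suppose that $W=zz^\top$ on the indices below $i$, where $i>d$. Then $W_{ii}=\ell_i(z)^2$. Since $z_i^2\le W_{ii}$ and $z_i\ge|\ell_i(z)|$, we get $z_i=|\ell_i(z)|$ and $W_{ii}=z_i^2$. For $j<i$, the two inequalities for the pair $(i,j)$ now read $\pm z_iz_j\le\pm W_{ij}$, so $W_{ij}=z_iz_j$. By induction on the gates and on time, every $\kappa$-run follows the true computation.

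In both cases the true computation is bounded independently of $c$. Replace each pair $(u,w)$ by $(u/R_1,w/R_1^2)$ for a large integer $R_1$. This leaves the parabolic constraint unchanged and lets us add $|u|\le k_0/4$. The constraint $q_{\rm halt}=0$ completes the proof. ∎

We enlarge $R$ so that it also bounds $|\iota(y)|$ and $|\tau(y',y)|$ whenever $y$ and $y'$ are zero or vectors of these bounded runs.

### 4.2 Restarts

An MDP will enforce our constraints only up to errors that tend to zero. We therefore force the simulation to start afresh at arbitrarily late times, when the errors are small. The mechanism uses only linear inequalities, so it is available for both signs.

Let $\zeta=(3+4i)/5$. It is not an algebraic integer, so it is not a root of unity. Define
$$\alpha_n=(\ln2)\,n\,|\zeta^n-1|^2 .$$
The sequence $\alpha_n/\ln2=2n-n\zeta^n-n\bar\zeta^{\,n}$ is rational and satisfies a linear recurrence with rational coefficients.

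**Lemma 5.** *We have $\liminf\alpha_n=0$. Moreover, there is an integer $L\ge1$ such that $L^{n'-n-1}\alpha_n\ge1$ whenever $n$ is sufficiently large, $n'>n$, and $\alpha_n,\alpha_{n'}<1$.*

*Proof.* By Dirichlet's approximation theorem, $|\zeta^n-1|\le2\pi/n$ for infinitely many $n$. This gives the first claim.

For the second, let $g=n'-n$. Since $(3+4i)^g-5^g$ is a nonzero Gaussian integer,
$$5^{-g}\le|\zeta^g-1|\le|\zeta^{n'}-1|+|\zeta^n-1|\le 3/\sqrt n .$$
Hence $g-1\ge\frac13\log_5n$ for large $n$. Baker's bound gives $\alpha_n\ge n^{-2C_0}$, so $L=5^{6C_0}$ works. ∎

We add one variable $B$, which limits how far a transition may deviate from its equations. A *relaxed $\kappa$-run from $n_0$* is a sequence $(y_n,B_n)_{n\ge n_0}$ in which every $y_n$ is $\kappa$-admissible and, for all $\iota$ and $\tau$,
$$|\iota(y_n)|\le R\alpha_n,\qquad|\tau(y_{n-1},y_n)|\le RB_{n-1},\qquad B_n\le\alpha_n,\qquad B_n\le LB_{n-1}.\tag{1}$$
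Here we set $y_{n_0-1}=0$ and $B_{n_0-1}=2\ln2>1$.

**Lemma 6 (Tolerance to vanishing errors).** *Let $\kappa=2^{-c}$, and let $n_0$ be sufficiently large, independently of $c$.*

1. *If $\mathcal C$ does not halt on $c$, there is a relaxed $\kappa$-run from $n_0$ whose entries are bounded by $R$.*
2. *Suppose a bounded sequence $(y_n,B_n)$ satisfies all conditions of a relaxed $\kappa$-run up to additive errors that tend to $0$. Then $\mathcal C$ does not halt on $c$.*

*Proof.* For the first part, let $(y_i^*)$ be the bounded run from Lemma 4. Call $n$ a *restart* if $n=n_0$ or $\alpha_n<1$. If $n^*$ is the last restart not after $n$, put
$$y_n=y^*_{n-n^*},\qquad B_n=\min\{1,\,L^{n-n^*}\alpha_{n^*}\}.$$
At a restart $n$ we have $\iota(y_n)=0$ and $B_n=\min\{1,\alpha_n\}$. We also have $B_{n-1}\ge1$. This holds by definition if $n=n_0$ or if the previous restart has $\alpha\ge1$, and by Lemma 5 otherwise. So (1) holds at restarts. At any other $n$ we have $\alpha_n\ge1$, $\tau(y_{n-1},y_n)=0$ and $B_n\le LB_{n-1}$, so (1) holds again.

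For the second part, choose $n_1<n_2<\cdots$ with $\alpha_{n_k}\to0$. The last two inequalities in (1) give $\limsup_kB_{n_k+i}\le0$ for each fixed $i\ge0$. The first two then give
$$\iota(y_{n_k})\to0,\qquad\tau(y_{n_k+i},y_{n_k+i+1})\to0 .$$
Pass to a subsequence along which $y_{n_k+i}$ converges for every $i$. All constraints are continuous, so the limits form an exact $\kappa$-run. Now apply Lemma 4. ∎

## 5 Undecidability

### 5.1 Registers and their entropy

Fix a number $r\ge1$. Choose an integer $j\ge2$ such that $m=4^{-j}$ satisfies $1/(2m)\ge2r+1$. Let $Q$ be a set of states consisting of

- a *hub*,
- a pair $i^+,i^-$ for each *register* $i\in\{0,\dots,r\}$,
- two *drains* $\bot_1,\bot_2$, and
- padding states.

The *baseline* distribution $\nu$ gives mass $1/4$ to the hub, mass $1/4$ to $0^-$, and mass $0$ to the drains. We pad so that exactly $1/(2m)$ states remain, and give each of them mass $m$. Then
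$$H_0:=H(\nu)=(j+1)\ln2 .$$
Register $0$ is called the *probe*. It is the only register whose two states have different baseline masses.

Let $\delta_s$ be the point mass at $s$. For $\xi\in\mathbb R^{r+1}$ put $\hat\xi=\sum_i\xi_i(\delta_{i^+}-\delta_{i^-})$. For $\varepsilon=(\varepsilon_1,\varepsilon_2)$ with $\varepsilon_1,\varepsilon_2\ge0$, put $\bar\varepsilon=\varepsilon_1+\varepsilon_2$ and
$$\mu[\xi,\varepsilon]=(1-\bar\varepsilon)\nu+\hat\xi+\varepsilon_1\delta_{\bot_1}+\varepsilon_2\delta_{\bot_2}.$$
We call $\xi_i$ the *content* of register $i$.

**Lemma 7 (Realizing linear updates).** *Let $p\ge1$, and let $\rho\in(0,1)$ be rational. For each phase $\phi\in\mathbb Z_p$, let $F_\phi$ be a rational square matrix indexed by the registers, with column $0$ equal to zero, and let $U_\phi$ be a finite nonempty set of rational vectors. Suppose that all entries are at most $m/4$ in absolute value.*

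*Then there is a rational MDP on $\mathbb Z_p\times Q$ with the following property. From the distribution $\mu[\xi,\varepsilon]$ in phase $\phi$, the distributions achievable in one step are exactly*
$$\mu\bigl[F_\phi\xi+(1-\bar\varepsilon)g,\ \rho^2\varepsilon\bigr]\ \text{ in phase }\phi+1,\qquad g\in\operatorname{conv}U_\phi .$$

*Proof.* Every transition advances the phase. Within $Q$ the successor distributions are as follows, where $F_\phi^{(i)}$ is column $i$.

- For $i\ge1$, the state $i^\pm$ moves to $\nu\pm\frac12\widehat{F_\phi^{(i)}}$.
- The hub has one action for each $g\in U_\phi$, which moves to $\nu+4\hat g$.
- The drain $\bot_i$ moves to $\rho^2\delta_{\bot_i}+(1-\rho^2)\nu$.
- Every other state moves to $\nu$.

These are probability distributions because of the bound on the entries. For $i\ge1$, the states $i^\pm$ have masses $(1-\bar\varepsilon)m\pm\xi_i$. Together they contribute a multiple of $\nu$ plus $\xi_i\widehat{F_\phi^{(i)}}$. The hub has mass $(1-\bar\varepsilon)/4$, so it contributes a multiple of $\nu$ plus $(1-\bar\varepsilon)\hat g$, where $g$ is the mean of its action. Summing the contributions gives the claim. ∎

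**Observation 8 (Entropy near the baseline).** *If $\|\xi\|_\infty\le m/4$ and $\bar\varepsilon\le1/2$, then*
$$H(\mu[\xi,\varepsilon])-H_0=\sum_{i=1}^2\varepsilon_i\Bigl(1+\ln\frac1{\varepsilon_i}-H_0\Bigr)+(2j-2)(\ln2)\,\xi_0-\frac1m\sum_{i=1}^r\xi_i^2+O\Bigl(\bar\varepsilon^2+\xi_0^2+\sum_{i=1}^r\xi_i^4\Bigr).$$
*The implied constant depends only on $r$ and $j$, and can be computed from them.*

*Proof.* The entropy equals
$$-\sum_i\varepsilon_i\ln\varepsilon_i-(1-\bar\varepsilon)\ln(1-\bar\varepsilon)+(1-\bar\varepsilon)\,H\Bigl(\nu+\frac{\hat\xi}{1-\bar\varepsilon}\Bigr).$$
The middle term is $\bar\varepsilon+O(\bar\varepsilon^2)$. Expand the last term around $\nu$. The probe contributes $\xi_0\ln\frac{1/4}{m}+O(\xi_0^2)$. For $i\ge1$ the odd orders cancel, leaving $-\xi_i^2/(m(1-\bar\varepsilon))+O(\xi_i^4)$. Finally, use $\bar\varepsilon\xi_i^2\le\bar\varepsilon^2+\xi_i^4$. ∎

### 5.2 The construction

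Fix $\sigma$ and the system from Lemma 4. The construction has three parameters, chosen in Step 4: a number $\rho$ that is a power of $1/2$, a rational $a>0$, and an integer $n_0$.

Time is divided into rounds of $p$ steps, with one step for each test listed in Step 3. Round $n$ occupies the times $pn,\dots,pn+p-1$. It is convenient to call the initial time $t_0=pn_0$ instead of $0$. The drains hold the masses
$$\varepsilon_{t,1}=2\rho^{2t},\qquad\varepsilon_{t,2}=2\kappa^2\rho^{2t}.$$
Put
$$\chi_t=\rho^{-2t}\sum_{i=1}^2\varepsilon_{t,i}\Bigl(\ln\frac1{\varepsilon_{t,i}}-H_0\Bigr).$$
Since $\rho$ and $\kappa$ are powers of two, $\chi_t/\ln2$ is an affine function of $t$ with rational coefficients. These coefficients are bounded uniformly in $c$, because $\kappa^2\ln(1/\kappa)$ is bounded.

**Step 1. Registers.** Apart from the probe, there are two kinds of registers.

A *coarse* register has *value* $v$ at time $t$ if its content is $\sqrt m\,\rho^tv$. There are five of them: two constants with values $1$ and $\kappa$, a scratch register $x$, and two *displays* $\varphi_1,\varphi_2$.

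A *fine* register has *value* $v$ at time $t$ if its content is $\rho^{2t}v/\ln2$. The fine registers hold

- the vector $(y,B)$ of the current round,
- the vector $(y^-,B^-)$ of the previous round, and
- four *clocks*, with values $\ln2$, $\rho^t\ln2$, $\chi_t$ and $\alpha_n$, where $n$ is the current round.

We also include the finitely many fine registers needed to update $\chi_t$ and $\alpha_n$ by their linear recurrences. All clocks and these auxiliary registers have rational contents and values $O(t)$.

A register keeps its value if its content is multiplied by $\rho$ (coarse) or $\rho^2$ (fine). The clock $\rho^t\ln2$ is multiplied by $\rho^3$. The other clocks are updated by $\rho^2$ times a fixed rational matrix, which may depend on the phase.

**Step 2. Choices.** To *write* a register means to discard its content and replace it by $(1-\bar\varepsilon)g$, where the hub chooses $g\in[-a,a]$.

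Between the first and second steps of round $n$, the values $(y,B)$ are copied to $(y^-,B^-)$, and $(y,B)$ is written. Call the new values $(y_n,B_n)$.

Each parabolic constraint is given a *block* of four consecutive steps. The register $x$ is written on entering a block and keeps its value throughout that block. Outside the blocks it is zero.

The probe and the displays are outputs. At each time, their contents are rational linear functions of the current contents of the other registers, with coefficients depending on the phase. They are never read. To implement this in Lemma 7, compose the update of the other registers with the output map of the next phase. The set $U_\phi$ is the image, under the same composition, of the vertices of the cube of possible writes. It is $\{0\}$ when nothing is written.

**Step 3. Tests.** An *ordinary test* is specified by the two displays and by a rational linear form $\ell$ in the fine values. The content of the probe is set to
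$$\xi_0=\frac{\rho^{2t}\,(\ell-\chi_t+\sigma\rho^t\ln2)}{(2j-2)\ln2},$$
which is a rational linear function of the fine contents.

Let $Y$ be the largest absolute value in $(y,B,y^-,B^-)$. We apply Observation 8 and divide by $\rho^{2t}$. The drains contribute $2+2\kappa^2+\chi_t$. The probe contributes $\ell-\chi_t+\sigma\rho^t\ln2$. The coarse registers contribute $-(1+\kappa^2+x^2+\varphi_1^2+\varphi_2^2)$. The squares of the fine contents go into the error term. Thus
$$\frac{\sigma(H-H_0)}{\rho^{2t}}=\sigma G+\rho^t\ln2+E,\qquad|E|\le C\rho^{2t}(t^2+Y^2+x^4),\tag{2}$$
where
$$G=\ell+1+\kappa^2-x^2-\varphi_1^2-\varphi_2^2 .$$
The term $\rho^t\ln2$ is a margin that will absorb $E$ on the intended run.

We use the following ordinary tests. A row containing $\pm$ stands for two tests, and $x=0$ except in the last row.

| Test | $(\varphi_1,\varphi_2)$ | $\ell$ | $G$ |
|---|---|---|---|
| linear, for $f\ge0$ | $(1,\kappa)$ | $\sigma f$ | $\sigma f$ |
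| calibration | $(0,\kappa)$ | $-k_0$ | $1-k_0$ |
| calibration | $(2,\kappa)$ | $3k_0$ | $3(k_0-1)$ |
| calibration | $(1\pm\kappa,0)$ | $\pm2k_1$ | $\pm2(k_1-\kappa)$ |
| calibration | $(1,0)$ | $-k_2$ | $\kappa^2-k_2$ |
| calibration | $(1,2\kappa)$ | $3k_2$ | $3(k_2-\kappa^2)$ |
| curved, for $(u,w)$ | $(1\pm x,\kappa)$ | $2(w\pm u)$ | $2(w-x^2)\pm2(u-x)$ |

Each round starts with the linear test for $f=0$. It then contains the six calibration tests and a linear test for each of the following:

- every local linear constraint;
- every inequality in (1), with absolute values split in two;
- the *box constraints* $2R\ln2\pm v\ge0$, for every coordinate $v$ of $(y,B)$.

The block of a parabolic constraint consists of its two curved tests and two *range tests*. In a range test the displays are zero, and the probe has content $\sigma\sqrt m\rho^t(\frac34\pm x)/(2j-2)$. Observation 8 gives
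$$\frac{\sigma(H-H_0)}{\rho^t}=\sqrt m\,(\ln2)\Bigl(\frac34\pm x\Bigr)+E',\qquad|E'|\le C\rho^t(t^2+Y^2+x^2).\tag{3}$$

**Step 4. Parameters.** The lists above determine $r$ and $p$, and we then choose $j$. Every entry of every $F_\phi$ is at most $\rho$ times a constant that does not depend on $\rho$. Fix $\rho$ small enough for Lemma 7. The constant $C$ in (2) and (3) can now be fixed independently of $a$, $n_0$, $c$ and the strategy.

Next choose $a\le m/(4C)$ small enough that the sets $U_\phi$ satisfy Lemma 7. Finally choose $n_0$ large. Written contents start at most $a$ in absolute value and then shrink, while all other stored contents are $O(t\rho^t)$. So, for small $a$ and large $n_0$, the hypotheses of Observation 8 hold at all times under every strategy. We also take $n_0$ large enough for Lemma 6 and for the estimates in the next proof, all of which are uniform in $c$.

Lemma 7 now gives the MDP $M_\sigma$, and we set $\gamma_\sigma=j+1$. Neither depends on $c$.

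The initial distribution $\mu_0^{(c)}$ lies in phase $0$. The drains, constants and clocks are set as prescribed for time $t_0$. The register $B$ has value $2\ln2$, and $y$, $y^-$, $B^-$ and $x$ are zero. The outputs are those of the first test. All contents are rational, and $\mu_0^{(c)}$ is computable from $c$.

### 5.3 Correctness

**Proposition 9.** *Some strategy of $M_\sigma$ from $\mu^{(c)}_0$ satisfies $\sigma(H-H_0)\ge0$ at all times if and only if $\mathcal C$ does not halt on $c$.*

*Proof.* Suppose that $\mathcal C$ does not halt. Take the relaxed run from Lemma 6. Write $(y_n,B_n)$ in round $n$, and write $x=u(y_n)$ in the block of each parabolic constraint $(u,w)$. These values are bounded. For large $n_0$ the required contents therefore lie in $[-a/2,a/2]$, and the hub can produce them.

Every linear test has $\sigma G\ge0$, and every calibration test has $G=0$. Every curved test has $\sigma G=2\sigma(w-u^2)\ge0$. For large $n_0$ the margin $\rho^t\ln2$ in (2) exceeds $|E|$, so all ordinary tests pass. Since $|x|\le1/4$, the main term of (3) is at least $\frac12\sqrt m\ln2$, which exceeds $|E'|$. So the range tests pass too.

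Conversely, fix any strategy that satisfies the entropy constraint at all times. By Lemma 7, it determines values $(y_n,B_n)$ and a value of $x$ in each block. We first show that these values are bounded.

Let $Y_n=\|(y_n,B_n)\|_\infty$. Written contents are at most $a$ in absolute value. Hence $\rho^{2t}Y_n\le a$ and $\rho^{2t}Y_{n-1}\le a$ at every test of round $n$ after the first. For the initial vector, this holds because $n_0$ is large. Apply (2) to the box test for a coordinate attaining $Y_n$. There $x=0$, and so
$$0\le2R\ln2-Y_n+\rho^t+C\rho^{2t}t^2+Ca\,(Y_n+Y_{n-1}).$$
We have $Ca\le1/4$, and $\rho^t+C\rho^{2t}t^2\le1$ for large $n_0$. Therefore
$$Y_n\le\tfrac43(2R+1)+\tfrac13Y_{n-1},$$
and the sequence $(Y_n)$ is bounded.

In a block we have $\sqrt m\rho^t|x|\le a$, so $C\rho^tx^2\le\sqrt m\,|x|/4$. The range test with the unfavourable sign gives
$$0\le\tfrac34\ln2-\bigl(\ln2-\tfrac14\bigr)|x|+o(1).$$
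Thus $x$ is bounded. It follows that $E'\to0$, and the range tests now give $|x|\le\frac34+o(1)$. It also follows that $E\to0$, so every ordinary test has $\sigma G\ge-o(1)$.

The linear tests give the local linear constraints and (1), up to errors $o(1)$. The calibration tests come in pairs of opposite sign, so $(k_0,k_1,k_2)\to(1,\kappa,\kappa^2)$. In particular $|u|\le\frac14+o(1)$ for each parabolic constraint. Its two curved tests give
$$\sigma(w-x^2)\ge|u-x|-o(1).$$
Since $|u+x|\le1+o(1)$, we have $|u^2-x^2|\le|u-x|+o(1)$. Therefore
$$\sigma(w-u^2)\ge\sigma(w-x^2)-|u^2-x^2|\ge-o(1).$$

The bounded sequence $(y_n,B_n)$ thus satisfies all conditions of a relaxed $\kappa$-run up to vanishing errors. By Lemma 6, $\mathcal C$ does not halt on $c$. ∎

Since $H_0=\gamma_\sigma\ln2$, Proposition 9 is a many-one reduction from non-halting. This completes the proof of Theorem 3.

**Corollary 10 (No complete certificates).** *Fix $\sigma$, and consider any sound proof system whose provable statements are recursively enumerable. There are infinitely many YES instances with MDP $M_\sigma$, threshold $\gamma_\sigma$ bits and $K=0$ that it cannot prove to be YES instances.*

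*Proof.* Otherwise the YES instances would be recursively enumerable, which contradicts their $\Pi_1^0$-hardness. ∎

The completeness theorem of [1] assumes that the theory of the reals with exponentiation is decidable, which follows from Schanuel's conjecture [11]. Under that assumption, Corollary 10 applies to every effective list of strategy and invariant templates definable in this theory, including nonconvex and disjunctive ones.

## 6 The unit of entropy

Our reduction places the threshold exactly at the entropy of the baseline. A rational threshold in nats can be reached by shifting the baseline with one irrational probability.

**Corollary 11.** *For each $\sigma$ there are a fixed MDP and a fixed rational threshold in nats for which the entropy problem with $K=1$ is undecidable, the input being a rational initial distribution. All transition probabilities are rational except those of one coin, whose bias is a computable real.*

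*Proof.* Add to $M_\sigma$ a separate state that moves to two new absorbing states with probabilities $\beta$ and $1-\beta$. Start with mass $1/2$ on this state and with $\frac12\mu_0^{(c)}$ on $M_\sigma$. After the first step the entropy is
$$\ln2+\tfrac12H(\beta,1-\beta)+\tfrac12H(\mu_t),$$
where $\mu_t$ is the corresponding distribution in $M_\sigma$.

The function $H(\beta,1-\beta)$ is computable and strictly increasing on $(0,\frac12)$. So there is a computable $\beta$ for which $\ln2+\frac12H(\beta,1-\beta)+\frac12H_0$ is rational. Take this number as the threshold. The dropped constraint at the initial time holds for every $c$, so Proposition 9 applies. ∎

For Markov chains, the unit makes a sharp difference. Recall that Positivity asks whether all terms of a given integer linear recurrence sequence are nonnegative. Its decidability is a long-standing open question [13].

**Proposition 12.** *Restrict either entropy problem to rational Markov chains with rational initial distributions.*

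1. *With a rational threshold in bits, it is Positivity-hard.*
2. *With a positive rational threshold in nats, it is decidable.*

*Proof.* For the first part, let $(u_t)$ be an integer linear recurrence sequence of order $d$. Compute an integer $\Lambda$ with $|u_t|\le\Lambda^{t+1}$ for all $t$. Use Lemma 7 with $p=1$, $U_0=\{0\}$ and empty drains. Let the registers contain $\theta\rho^t(u_t,\dots,u_{t+d-1},1)$, and let the probe contain $\sigma\theta\rho^t(u_t+\frac12)$. This is possible for all small rational $\rho$ and $\theta$. By Observation 8,
$$\sigma(H-H_0)=(2j-2)(\ln2)\,\theta\rho^t\bigl(u_t+\tfrac12\bigr)+O\bigl(\theta^2\rho^{2t}\Lambda^{2t+2d}\bigr).$$
Always $|u_t+\frac12|\ge\frac12$. Take $\rho\le\Lambda^{-2}$, and then a computable $\theta$ small enough that the first term dominates for every $t$. The entropy constraint then holds at time $t$ exactly when $u_t\ge0$.

For the second part, let $\gamma>0$ be the threshold in nats. The entropy of a rational distribution is a rational multiple of the logarithm of a positive rational. So it is zero or transcendental, and never equals $\gamma$. We can therefore compare it with $\gamma$ by approximating it.

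Let $P$ be the transition matrix on $n$ states, let $\mu_t=\mu_0P^t$, and let $D=n!$. For each $0\le i<D$, the sequence $(\mu_{Dt+i})_t$ converges to a rational distribution $\nu_i$ that can be computed by linear algebra. If some $H(\nu_i)$ is on the wrong side of $\gamma$, the answer is NO.

Otherwise, compute $\delta>0$ such that the entropy is on the right side throughout the $\ell_1$-ball of radius $\delta$ around each $\nu_i$. Since $\nu_iP^D=\nu_i$, a subsequence that enters its ball stays there. Iterate until all $D$ subsequences have entered, and check the finitely many earlier times $t\ge K$. ∎

Thus the Positivity-hardness expected in [1] holds in bits, already for Markov chains. In nats it cannot come from Markov chains unless Positivity is decidable.

## 7 Conclusion

We have shown that keeping the entropy of an MDP below, or above, an exact threshold in bits is undecidable, even for a fixed MDP and a fixed threshold. The difficulty comes from the interaction of control with the curvature of the entropy, and convexity of the safe set does not remove it.

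Our results concern unrestricted strategies and exact thresholds. They make no claim about memoryless strategies or about the gap versions of the problems. The case of fully rational MDPs with rational thresholds in nats also remains. Our method would first require such an MDP whose optimal entropy bound is a nonzero rational number of nats, and we do not know whether one exists.
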